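# Sparse Gaussian Graphical Models under Ill-Conditioning: Minimax Estimation and Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a sparse $p\times p$ precision matrix, and of its graph, from $n$ Gaussian samples. Behdin, Chen and Mazumder (2023) gave guarantees for both tasks when the eigenvalues of the covariance matrix, or of its small principal submatrices, are bounded below by a constant. We drop this requirement and determine how each task depends on the largest eigenvalue $\Lambda$ of the precision matrix. For graphs of degree $k\le p^{1/2-\gamma}$, the minimax squared Frobenius error is of order $p(r+\Lambda r^2)$, where $r=k\log(ep/k)/n$. For edges of strength at least $\kappa$ and large $p$, the minimax sample size for exact support recovery is of order
$$\Big(\frac1{\kappa^2}+\frac{\Lambda}{\kappa\log\Lambda}\Big)\log p,$$
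with no restriction on the degree. Node-wise regression gives $p\Lambda r$ and $\Lambda\kappa^{-2}\log p$ for these problems, so both improvements can be polynomial. The graph is recovered by a block version of the pseudo-likelihood.

## 1 Introduction

A Gaussian graphical model (GGM) describes the dependence among $p$ variables by a graph. We observe $n$ independent draws from $\mathcal N(0,\Sigma^*)$. Variables $i\ne j$ are joined when the entry $\theta^*_{ij}$ of the precision matrix $\Theta^*=(\Sigma^*)^{-1}$ is nonzero. The two basic tasks are to estimate $\Theta^*$ and to recover its graph.

We choose units so that $\theta^*_{jj}\le1$ for all $j$. Three parameters then describe a model:

- the maximum degree $k$;
- a lower bound $\kappa$ on the nonzero $|\theta^*_{ij}|$;
- an upper bound $\Lambda$ on $\lambda_{\max}(\Theta^*)=1/\lambda_{\min}(\Sigma^*)$.

Most theory treats $\Lambda$ as a constant, although it can be as large as $k$. We ask how much a large $\Lambda$ costs.

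### 1.1 Background and Literature Review

Standard estimators use $\ell_1$ penalties, either node by node (Meinshausen and Bühlmann, 2006) or on the whole matrix (Rothman et al., 2008; Cai et al., 2011). Behdin, Chen and Mazumder (2023), henceforth BCM, put an $\ell_0$ penalty on the pseudo-likelihood of Besag (1975). Given bounds on the conditional variances, they prove two statistical guarantees.

- Their Theorem 4 gives $\|\hat\Theta-\Theta^*\|_F^2\lesssim kp\log(2p/k)/n$ when $\Lambda\lesssim1$ and $n\gtrsim kp\log p$.
- Their Theorem 5 gives exact support recovery from $n\asymp k\log p$ samples. It requires edge strengths of order $k^{-1/2}$, and eigenvalues in $(0.3,3]$ for all principal submatrices of $\Sigma^*$ of size at most $2k$.

Minimax estimation rates for well-conditioned models appear in Cai et al. (2016) and Ren et al. (2015). The latter show that a single entry has rate $n^{-1/2}+k\log p/n$.

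For support recovery with $p\ge k^2$, Wang et al. (2010) proved a lower bound of order
$$\Big(\frac1{\kappa^2}+\frac{k}{\log(2+k\kappa)}\Big)\log p.\tag{1}$$
Misra et al. (2020) showed that $O(k\kappa^{-2}\log p)$ samples suffice without eigenvalue conditions. Kelner et al. (2020) obtained $O(\kappa^{-2}\log p)$ for attractive models, whose degree is at most $\kappa^{-2}$. The best-subset analysis of Wainwright (2009), applied at each node, gives $O((k+\Lambda\kappa^{-2})\log p)$. Jog and Loh (2015) studied selection by the full likelihood, using the divergence between models with different graphs.

### 1.2 Outline of the Approach and Contributions

**Estimation.** We impose two constraints that $\Theta^*$ satisfies with high probability. An algebraic identity shows that any two sparse matrices satisfying them are close.

**Support recovery.** We compare two candidates by a conditional likelihood on the vertices where their graphs disagree. The main step is to count the graphs that lie within a given divergence of the truth. A vertex can have many more than $\kappa^{-2}$ neighbors only if those neighbors are joined by many edges. These edges also have strength at least $\kappa$, so they add to the divergence. A node-wise analysis ignores them.

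Our contributions are as follows.

1. We attain the Frobenius rate $p(r+\Lambda r^2)$ and prove a matching lower bound (Theorems 1 and 2). The upper bound needs only $n\gtrsim k\log(ep/k)$.
2. For large $p$, we find the minimax sample size for support recovery as a function of $\Lambda$ and $\kappa$, up to universal constants (Theorems 3 and 4).
3. We show that (1) is tight for large $p$ when edges have comparable strength (Corollary 1). We also show that our rate cannot be obtained from the signal condition at one node alone (Proposition 1).

**Organization of paper.** Section 2 defines the estimators and Section 3 states their guarantees. The proofs are in the appendices.

**Notations.** The data matrix is $X\in\mathbb R^{n\times p}$, and $\hat\Sigma=X^\top X/n$. For a matrix $A$, we write $A_{\cdot V}$ for its columns in $V$, $A_V$ for its principal submatrix on $V$, and $\|A\|$ for its operator norm. The graph of a symmetric $A$ is $G_A$, with neighborhoods $N_A(i)$. For a vector $v$, $\|v\|_{(s)}$ is the Euclidean norm of its $s$ largest entries in magnitude. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

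## 2 Proposed Estimators

Throughout, $1\le k<p$, $\Lambda\ge2$ and $0<\kappa\le1/2$. Define
$$\mathcal U(k,\Lambda)=\{\Theta\succ0:\ \max_j\theta_{jj}\le1,\ \|\Theta\|\le\Lambda,\ G_\Theta\text{ has degree at most }k\},$$
$$\mathcal G(k,\Lambda,\kappa)=\{\Theta\in\mathcal U(k,\Lambda):\ |\theta_{ij}|\ge\kappa\text{ on every edge of }G_\Theta\}.$$
The smallest eigenvalue of $\Theta$ is unrestricted. By Gershgorin's theorem, $\Lambda=k+1$ imposes no spectral restriction. Since $\sum_j\theta_{ij}^2\le\Lambda\theta_{ii}$, the choice $k=\lfloor\Lambda/\kappa^2\rfloor$ imposes no degree restriction in $\mathcal G$.

### 2.1 A constrained estimator of the precision matrix

Let $r=k\log(ep/k)/n$ and let $C_0$ be a large universal constant. We take $\hat\Theta$ to be any $\Theta\in\mathcal U(k,\Lambda)$ such that, for all $(2k+1)$-sparse $u,v$ and all $i$,
$$|u^\top(\Theta\hat\Sigma-I)v|\le C_0\sqrt r\,(u^\top\Theta u)^{1/2}(v^\top\hat\Sigma v)^{1/2},\tag{2}$$
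$$\|(\Theta\hat\Sigma\Theta-\Theta)e_i\|_{(2k+1)}\le C_0\sqrt{r+\Lambda\log p/n}.\tag{3}$$
If there is none, we set $\hat\Theta=I$. Constraint (2) is modeled on that of Cai et al. (2011). The matrix in (3) is the debiasing correction of Janková and van de Geer (2015).

### 2.2 A block pseudo-likelihood estimator of the graph

Draw $\Xi\in\mathbb R^{n\times p}$ with independent standard normal entries, independently of $X$. For $V\subseteq[p]$, let
$$Q_V(\Theta)=-\log\det(I+\Theta_V)+\frac1n\big\|(X\Theta_{\cdot V}-\Xi_{\cdot V})(I+\Theta_V)^{-1/2}\big\|_F^2.$$
Up to scaling and an additive constant, this is the negative log-likelihood of $X_{\cdot V}$ given $X_{\cdot V^c}$ and $X_{\cdot V}+\Xi_{\cdot V}$. With $V=\{i\}$, and with $\Xi$ and $I$ removed, it is the $i$th term of the loss in BCM. Conditioning on a noisy copy of the data is familiar from data fission (Leiner et al., 2021). Here it keeps the conditional precision away from singularity.

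Let $V(\Theta,\Theta')$ be the set of endpoints of edges that lie in exactly one of $G_\Theta$ and $G_{\Theta'}$. Call $\Theta\in\mathcal G$ a *winner* if
$$Q_{V(\Theta,\Theta')}(\Theta)<Q_{V(\Theta,\Theta')}(\Theta')\quad\text{for every }\Theta'\in\mathcal G\text{ with }G_{\Theta'}\ne G_\Theta.$$
All winners have the same graph. We let $\hat G$ be that graph, or the empty graph if there is no winner. Selection by pairwise tests, analyzed through local entropy, goes back to Le Cam (1973) and Birgé (1983).

## 3 Statistical Properties

### 3.1 Estimation Error Bound

**Theorem 1.** *There is a universal $c>0$ such that, if $\Theta^*\in\mathcal U(k,\Lambda)$ and $r\le c$, then with probability at least $1-p^{-10}$,*
$$\|\hat\Theta-\Theta^*\|_F^2\lesssim p\Big(r+\Lambda r^2+\frac{\Lambda\log p}{n}\Big).$$

We may always take $\Lambda\le k+1$. The last term in parentheses is then $O(r)$ whenever $\Lambda\lesssim1$ or $k\le\sqrt p$.

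**Theorem 2.** *Fix $\gamma\in(0,1/2)$. Suppose that $2\le\Lambda\le k\le p^{1/2-\gamma}$, that $n\ge\max(k,\log p)\log p$, and that $p\ge p_0(\gamma)$. Then every estimator $\tilde\Theta$ satisfies*
$$\sup_{\Theta^*\in\mathcal U(k,\Lambda)}\mathbb P\Big(\|\tilde\Theta-\Theta^*\|_F^2\ge c_\gamma\,p\,(r+\Lambda r^2)\Big)\ge c_0,$$
*where $c_0>0$ is universal and $c_\gamma>0$ depends only on $\gamma$.*

**Comparison with previous work.** For $\Lambda\lesssim1$, Theorem 1 gives the bound of BCM's Theorem 4 without the factor $p$ in the sample size condition. That case is also within reach of node-wise regression.

For general $\Lambda$, the node-wise argument converts a prediction error $r$ into a coefficient error $\Lambda r$. Theorem 1 gains a factor of order $\min(\Lambda,1/r)$ when $k\le\sqrt p$. Thresholding at the entrywise rate of Ren et al. (2015) would give $p(r+kr^2)$, even if their spectral assumption were removed.

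In the range of Theorem 2, the rate $pr$ of BCM is attainable if and only if $\Lambda\lesssim n/(k\log p)$. With no spectral restriction, this condition becomes $k^2\log p\lesssim n$.

### 3.2 Support Recovery Guarantees

For $\delta\in(0,1)$, put
$$M=\frac1{\kappa^2}+\frac{\Lambda}{\kappa\log\Lambda},\qquad \ell=\log\frac p\delta+k^2\log\frac{k\Lambda}{\kappa}.$$

**Theorem 3.** *There is a universal $C$ such that, if $\Theta^*\in\mathcal G(k,\Lambda,\kappa)$ and $n\ge CM\ell$, then $\hat G=G_{\Theta^*}$ with probability at least $1-\delta$.*

For a class of models, let $n^*$ be the least $n$ at which some estimator, possibly randomized, recovers the graph of every member with probability at least $9/10$.

**Theorem 4.** *If $k\ge\Lambda/\kappa$ and $\log p\ge k^2\log(k\Lambda/\kappa)$, then $\mathcal G(k,\Lambda,\kappa)$ has*
$$n^*\asymp\Big(\frac1{\kappa^2}+\frac{\Lambda}{\kappa\log\Lambda}\Big)\log p.$$
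*In particular, this holds for the class with no degree restriction once $p$ is large in terms of $\Lambda$ and $\kappa$.*

**Corollary 1.** *Consider all $\Theta\succ0$ with diagonal at most $1$, degree at most $k$, and $\kappa\le|\theta_{ij}|\le2\kappa$ on every edge. Once $p$ is large in terms of $k$ and $\kappa$, this class has $n^*$ of order (1), with universal constants.*

The next result shows that Theorem 3 must use the edges among a vertex's neighbors. It also shows that some additive term in $\ell$ is unavoidable.

**Proposition 1.** *Let $k=\lfloor\Lambda/\kappa^2\rfloor$ and $p\ge k^2$.*

*(a) Consider the matrices in $\mathcal U(k,\Lambda)$ whose edges at vertex $1$ have strength at least $\kappa$. Recovering the neighborhood of vertex $1$ with probability $9/10$ over this class requires $n\gtrsim\Lambda\log p/(\kappa^2\log\Lambda)$.*

*(b) If $\Lambda\ge4$ and $\kappa\le1/32$, then $\mathcal G(k,\Lambda,\kappa)$ has $n^*\gtrsim\sqrt\Lambda/\kappa^2$.*

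**Comparison with prior work.** After rescaling, the assumptions of BCM's Theorem 5 give $\kappa\asymp k^{-1/2}$ and $\|\Theta^*\|\le1+\sqrt k$. Their sample size is thus of order $\kappa^{-2}\log p$. For large $p$, Theorem 3 attains this order whenever $\Lambda\lesssim1/\kappa$. It needs no further condition on the degree, on the largest edges, or on submatrices of $\Sigma^*$.

Take $\Lambda=1/\kappa$ with no degree restriction. This class contains graphs of degree $\asymp\kappa^{-3}$, as the proof of Proposition 1(b) shows. For large $p$, the bounds compare as follows.

| Guarantee | Order of $n/\log p$ |
|---|---|
| Misra et al. (2020) | $\kappa^{-5}$ |
| Best subset at each node | $\kappa^{-3}$ |
| Any guarantee in terms of $k$ and $\kappa$ alone, by (1) | at least $\kappa^{-3}/\log(1/\kappa)$ |
| Theorem 3 | $\kappa^{-2}$, which is optimal |

Theorem 3 does not subsume BCM's Theorem 5 when $\log p$ is small compared with $k^2\log k$. Our graph estimator also takes $\kappa$ and $\Lambda$ as inputs. By Proposition 1(b), the formula of Theorem 4 fails when $\Lambda=1/\kappa$, $p=k^2$ and $\kappa\to0$, so some largeness condition on $p$ is necessary.

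## 4 Conclusion

Ill-conditioning costs less than node-wise analyses suggest. In the ranges covered above, the usual estimation rate persists up to $\Lambda\asymp1/r$, and the usual sample size for support recovery persists up to $\Lambda/\log\Lambda\asymp1/\kappa$.

Our results are statistical, and we do not claim that the estimators run in polynomial time. We have not determined the best additive term in Theorem 3, the order of $n^*$ for all $k<\Lambda/\kappa$, or the Frobenius rate for $k\ge\sqrt p$.

# Appendices

## A Useful Lemmas

Let $\hat S$ be the sample second-moment matrix of $N$ draws from $\mathcal N(0,S)$ in dimension $b$, and put $R=S^{-1/2}\hat SS^{-1/2}-I$. We use three known facts.

- **(F1)** If $b\le\beta\le N$, then $\|R\|\lesssim\sqrt{\beta/N}$ with probability at least $1-e^{-\beta}$ (Vershynin, 2018, Theorem 4.6.1).
- **(F2)** If a test among $P_1,\dots,P_J$ is correct with probability at least $\pi$ under each, then $\pi\log J\le\log2+\max_j\mathrm{KL}(P_j\|P)$ for every law $P$ (Fano's inequality).
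- **(F3)** Put independent uniform signs on the edges of a graph with at most $p$ vertices and degree at most $k$. With probability at least $1/2$, the signed adjacency matrix has norm $\lesssim\sqrt{k+\log p}$ (Bandeira and van Handel, 2016, Corollary 3.12).

**Lemma A.1.** *If $\beta\ge b^2$, then with probability at least $1-e^{-\beta}$, every symmetric $W$ satisfies*
$$|\langle W,R\rangle|\lesssim\|W\|_F\sqrt{\beta/N}+\|W\|\,\beta/N.\tag{A.1}$$
*If also $\beta\le N$, then (A.1) implies $\|R\|_F\lesssim\sqrt{\beta/N}$.*

*Proof.* For fixed $W$, $\langle W,R\rangle$ is a weighted sum of independent centered $\chi^2$ variables. Bernstein's inequality gives (A.1) with probability at least $1-e^{-3\beta}$. The right side of (A.1) is a norm in $W$, and its unit ball has a $1/2$-net of size at most $5^{b^2}\le e^{2\beta}$. A union bound over the net proves the first claim. For the second, take $W=R$. ∎

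**Lemma A.2.** *Under $P_u$, let $y\sim\mathcal N(0,\sigma^2)$ and $z\mid y\sim\mathcal N(-y\Gamma u,\Gamma)$. Let $u,u'$ be independent draws from a prior on $\{u:\sigma^2u^\top\Gamma u\le1/4\}$, and set*
$$\chi=\mathbb E\exp(2n\sigma^2|u^\top\Gamma u'|).$$
*Every test of $P_0^{\otimes n}$ against $\bar P=\mathbb EP_u^{\otimes n}$ has error probabilities summing to at least $1/(2\chi)$.*

*Proof.* We have
$$\int\frac{dP_u\,dP_{u'}}{dP_0}=\mathbb E\,e^{y^2u^\top\Gamma u'}=(1-2\sigma^2u^\top\Gamma u')^{-1/2}\le e^{2\sigma^2|u^\top\Gamma u'|}.$$
Hence $\mathrm{KL}(\bar P\|P_0^{\otimes n})\le\log\chi$ by Jensen's inequality. By the Bretagnolle–Huber inequality, the two errors sum to at least $\frac12e^{-\mathrm{KL}}$. ∎

## B Proofs on Estimation (Section 3.1)

### B.1 Proof of Theorem 1

**The truth is feasible.** Let $x\sim\mathcal N(0,\Sigma^*)$, and fix two supports of size at most $2k+1$ for $u$ and $v$. The variables $u^\top\Theta^*x$ and $v^\top x$ range over a Gaussian space of dimension at most $4k+2$. Their variances are $u^\top\Theta^*u$ and $v^\top\Sigma^*v$, and their covariance is $u^\top v$.

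Apply (F1) to an orthonormal basis of this space, with $\beta$ a large multiple of $nr$. There are $e^{O(nr)}$ pairs of supports, and $nr\ge\log p$. So with probability at least $1-p^{-11}$, uniformly in $u$ and $v$,
$$|u^\top(\Theta^*\hat\Sigma-I)v|\lesssim\sqrt r\,(u^\top\Theta^*u)^{1/2}(v^\top\Sigma^*v)^{1/2},\qquad v^\top\Sigma^*v\le2v^\top\hat\Sigma v.$$
This gives (2).

The rows of $Z=X\Theta^*$ have law $\mathcal N(0,\Theta^*)$. Regressing $Z$ on its $i$th column $z_i$ gives
$$(\Theta^*\hat\Sigma\Theta^*-\Theta^*)e_i=\Big(\frac{\|z_i\|^2}{n\theta^*_{ii}}-1\Big)\Theta^*e_i+\frac{\|z_i\|}{n}\,\xi,$$
where $\xi$ is centered Gaussian with covariance $\preceq\Theta^*$. The coordinates of $\xi$ have variance at most $1$. With $\tau=2\log(ep/k)$, therefore,
$$\mathbb E\|\xi\|_{(2k+1)}^2\le(2k+1)\tau+\sum_j\mathbb E(\xi_j^2-\tau)_+\lesssim nr.$$
By (F1) and Gaussian concentration, with probability at least $1-p^{-12}$,
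$$\Big|\frac{\|z_i\|^2}{n\theta^*_{ii}}-1\Big|\lesssim\sqrt{\frac{\log p}n},\qquad\|\xi\|_{(2k+1)}\lesssim\sqrt{nr}+\sqrt{\Lambda\log p}.$$
Since $\|\Theta^*e_i\|^2\le\Lambda$, a union bound over $i$ gives (3).

**Any two feasible matrices are close.** Let $\Theta,\Theta'$ be feasible. Put $\Delta=\Theta'-\Theta$, $W=\Theta\hat\Sigma-I$ and $W'=\Theta'\hat\Sigma-I$. The column $d_i=\Delta e_i$ is $(2k+1)$-sparse, so (2) gives
$$d_i^\top\hat\Sigma d_i=e_i^\top(W'-W)d_i\le2C_0\sqrt r\,(d_i^\top\hat\Sigma d_i)^{1/2}.$$
Thus $(d_i^\top\hat\Sigma d_i)^{1/2}\le2C_0\sqrt r$. Applying (2) again, now to all sparse unit vectors $u$, yields $\|Wd_i\|_{(2k+1)}\le2C_0^2\sqrt\Lambda\,r$. Together with (3),
$$\|W\Theta'e_i\|_{(2k+1)}=\|W\Theta e_i+Wd_i\|_{(2k+1)}\lesssim\sqrt{r+\Lambda\log p/n}+\sqrt\Lambda\,r.$$
The same bound holds for $W'\Theta e_i$. Finally,
$$\Delta=(W'\Theta)^\top-W\Theta'.$$
Restrict this identity to the support of $\Delta$, which is symmetric and has at most $2k+1$ entries per column. Summing the squared column bounds proves the theorem. ∎

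### B.2 Proof of Theorem 2

Let $a^2=c\log p/n$, where $c>0$ is small in terms of $\gamma$. It suffices to treat the two terms separately.

**The term $pr$.** Let $g=\lfloor p/(2k)\rfloor\ge\sqrt p$. Form $k$ left groups and $k$ right groups of $g$ vertices each. Join every left group to every right group by a perfect matching. This gives $(g!)^{k^2}\ge(g/e)^s$ graphs of degree $k$, each with $s=gk^2\asymp pk$ edges.

Each graph shares more than $3s/4$ edges with at most $2^sg^{s/4}$ of these graphs. Greedy selection therefore gives at least $p^{s/4}$ graphs, any two of which share at most $3s/4$ edges.

By (F3) and the assumption on $n$, each selected graph has a signed adjacency matrix $H$ with $a\|H\|\le1/4$. The matrices $\frac12I+aH$ lie in $\mathcal U(k,\Lambda)$ and have squared Frobenius separation at least $sa^2$. Each has $n$-sample divergence $\lesssim nsa^2=cs\log p$ from $\mathcal N(0,2I)$. By (F2), under one of them the squared error is at least $sa^2/4\asymp c\,pr$ with probability at least $1/2$.

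**The term $p\Lambda r^2$.** We hide a sparse vector, as Ren et al. (2015) do for a single entry. We then copy the resulting error over blocks of size about $\Lambda$, and let the blocks share their hidden neighbors.

*Construction.* Put
$$k'=\lfloor k/2\rfloor,\quad b=\lfloor\Lambda/2\rfloor,\quad J=\lfloor k'/b\rfloor,\quad g=\lfloor p/(3k')\rfloor\ge\sqrt p,\quad\rho=k'a^2\le c.$$
Take $k'$ groups of $2g$ vertices, called leaves. Take also $J$ layers, each made of $g$ disjoint blocks $K_t$ of $b$ further vertices. There are $Jg\gtrsim p/b$ blocks.

For each layer and each group, assign distinct leaves of the group to the blocks of the layer, uniformly and independently. Let $u_t$ have independent uniform entries $\pm a$ on the $k'$ leaves assigned to block $t$, and zeros elsewhere. Independently draw $\eta_t\sim\mathrm{Bernoulli}(1/2)$ and $\omega_t\sim\mathrm{Unif}[1,1+4\rho]$. Define
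$$4\Theta=I+\sum_t\omega_t\mathbf 1_{K_t}\mathbf 1_{K_t}^\top+\sum_t\eta_t(\mathbf 1_{K_t}u_t^\top+u_t\mathbf 1_{K_t}^\top).$$
This matrix has degree at most $k$, and $\Theta$ has diagonal at most $1$.

Rescale the observations to have precision $4\Theta$, and let $y_t$ be the sum of the coordinates in $K_t$. The vector formed by $(y_t)$ and the leaves has precision
$$\begin{pmatrix}\operatorname{diag}(\omega_t+1/b)&U^\top\\U&I\end{pmatrix},\qquad U=(\eta_tu_t)_t.\tag{B.1}$$
The within-block contrasts and the unused vertices are independent of this vector and have a fixed law.

We restrict the prior to $\{\|U\|\le1/2\}$, without renormalizing. On this set (B.1) has spectrum in $[1/2,7/2]$. Hence $0\prec4\Theta\preceq\frac72bI$, and $\Theta\in\mathcal U(k,\Lambda)$.

*One block.* Fix $t$ and condition on the prior variables of all other blocks. By (F3), with probability at least $1/2$ the other columns of $U$ form a matrix of norm at most $1/4$. Assume this. Since $\|u_t\|=\sqrt\rho\le1/4$, the restriction on $U$ then holds automatically.

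Let $\Gamma$ be the inverse of the matrix obtained from (B.1) by deleting row and column $t$. Its spectrum lies in $[2/7,2]$. Write $u$ for $u_t$ padded with zeros, so that $u^\top\Gamma u\in[2\rho/7,2\rho]$. For $\omega\in[1,1+2\rho]$, compare
$$(\eta_t,\omega_t)=(0,\omega)\qquad\text{and}\qquad(\eta_t,\omega_t)=(1,\omega+u^\top\Gamma u).\tag{B.2}$$
By the Schur complement formula, these are the laws $P_0$ and $P_u$ of Lemma A.2, with $y=y_t$ and $\sigma^2=(\omega+1/b)^{-1}\le1$.

Conditionally, $u$ picks one of $g+1$ free leaves in each group, uniformly and independently. So for every vector $w$,
$$\mathbb Ee^{\langle w,u\rangle/a}\le\exp\Big(\frac1g\sum_j(\cosh w_j-1)\Big)\le\exp\big(\|w\|^2e^{\|w\|_\infty}/g\big).\tag{B.3}$$
For $w=\pm\frac18(\log p)\Gamma e_j$, the right side is at most $2$. Hence $\mathcal E=\{\|\Gamma u\|_\infty\le16a\}$ has probability at least $1-4/p\ge1/2$.

For $u\in\mathcal E$, apply (B.3) to an independent copy $u'$, with $w=\pm2na\Gamma u$. Here $\|w\|_\infty\le32c\log p$ and $\|w\|^2\le16c^2k'\log^2p$. If $32c\le\gamma$, the exponent is $O(p^{-\gamma}\log^2p)$, and so at most $1$. Thus $\chi\le4e$ for the prior conditioned on $\mathcal E$.

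Given any estimator $\tilde\omega_t$, apply Lemma A.2 to the test $\{\tilde\omega_t\ge\omega+\rho/7\}$ and integrate over $\omega\in[1,1+2\rho]$. Both values of $\omega_t$ in (B.2) have prior density $1/(4\rho)$. It follows that
$$\mathbb P(|\tilde\omega_t-\omega_t|\ge\rho/7)\ge c_1$$
under the restricted prior, for a universal $c_1>0$.

*All blocks.* Let $\tilde\omega_t$ be the average entry of $4\tilde\Theta-I$ on $K_t\times K_t$. With probability at least $c_1/2$, at least a fraction $c_1/2$ of the blocks have $|\tilde\omega_t-\omega_t|\ge\rho/7$. On that event,
$$\|\tilde\Theta-\Theta\|_F^2\ge\frac{b^2}{16}\sum_t(\tilde\omega_t-\omega_t)^2\gtrsim pb\rho^2\gtrsim c^2p\Lambda r^2.\qquad∎$$

## C Proofs on Support Recovery (Section 3.2)

### C.1 Notation and roadmap of proof

Call a matrix *admissible* if it is a principal submatrix of $I+\Theta$ for some $\Theta\in\mathcal G(k,\Lambda,\kappa)$. Its spectrum lies in $[1,1+\Lambda]$, its diagonal is at most $2$, and its edges have strength at least $\kappa$.

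For positive definite $A,B$, let $\lambda_j$ be the eigenvalues of $A^{-1}B$, and put
$$D(A,B)=\log\det\frac{A+B}2-\frac12\log\det(AB)=\sum_jf(\lambda_j),\qquad f(\lambda)=\log\frac{1+\lambda}{2\sqrt\lambda}.$$
This is twice the Bhattacharyya divergence between the corresponding Gaussian laws.

Let $\phi(\lambda)=\lambda-1-\log\lambda$. We have $f(\lambda)\asymp(\lambda-1)^2$ on $[1/2,2]$ and $f(\lambda)\asymp|\log\lambda|$ elsewhere. Hence, for $0<\lambda\le1+\Lambda$,
$$\Big(\frac{\lambda-1}{\lambda+1}\Big)^2+\phi\Big(\frac2{1+\lambda}\Big)+(\lambda-1)^2\mathbf 1\{\lambda\le2\}\lesssim f(\lambda),\tag{C.1}$$
$$\phi(\lambda)+(\lambda-1)\mathbf 1\{\lambda>2\}\lesssim\frac{\Lambda}{\log\Lambda}f(\lambda).\tag{C.2}$$

For a graph $H$, let $\operatorname{cov}_H(S)$ be the least number of closed neighborhoods that cover $S$. If $H$ has at most $p$ vertices and degree at most $2k$, then
$$\#\{S:\operatorname{cov}_H(S)\le s\}\le(p\,2^{2k+1})^s\le e^{3s\ell}.\tag{C.3}$$

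Lemmas C.2 and C.3 show that only $e^{O(Mt\ell)}$ wrong graphs lie within divergence $t$ of the truth. Lemma C.4 shows that a graph at divergence $t$ beats the truth with probability about $e^{-nt/4}$. A union bound completes the proof.

### C.2 Useful lemmas

The first lemma says that a large neighborhood carries substantial internal dependence. For symmetric $H$ with eigenvalues $\mu_j$, let $\tau(H)=\sum_j\min(\mu_j^2,|\mu_j|)$.

**Lemma C.1.** *Let $B$ be admissible, and let $S\subseteq N_B(i)$ have $|S|\ge10\kappa^{-2}$. If a symmetric $H$ agrees with $B_S$ off the diagonal, then $\tau(H)\ge1/\kappa$.*

*Proof.* Suppose $\tau(H)<1/\kappa$. Split $H=H_0+H_1$ spectrally, with $H_0$ carrying the eigenvalues in $[-1,1]$. Then $\|H_0\|_F^2<1/\kappa$ and $\operatorname{tr}|H_1|<1/\kappa$, where $|H_1|=(H_1^2)^{1/2}$.

The set $J=\{j\in S:|H_1|_{jj}\le\kappa/2\}$ therefore has $|J|\ge8\kappa^{-2}$. For $j,l\in J$,
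$$|(H_1)_{jl}|\le(|H_1|_{jj}|H_1|_{ll})^{1/2}\le\kappa/2.$$
So every edge $\{j,l\}$ inside $J$ has $|(H_0)_{jl}|\ge|B_{jl}|/2$, and
$$\sum_{j\ne l\in J}|B_{jl}|\le\frac1\kappa\sum_{j\ne l\in J}B_{jl}^2\le\frac4\kappa\|H_0\|_F^2\le\frac{|J|}2.$$
Let $\sigma_j=\operatorname{sign}B_{ij}$ on $J$, and $\sigma_j=0$ elsewhere. By Cauchy–Schwarz,
$$\kappa^2|J|^2\le(e_i^\top B\sigma)^2\le B_{ii}\,\sigma^\top B\sigma\le2(2|J|+|J|/2)=5|J|.$$
This contradicts $|J|\ge8\kappa^{-2}$. ∎

The next lemma is the main step. We bound the size of a family by decoding its members from an artificial experiment that carries little information. The experiment uses the unknown matrix once as a covariance and once inside a precision matrix.

**Lemma C.2.** *Let $A$ be admissible. Let $\mathcal F$ be a family of admissible matrices on the same index set, with pairwise distinct graphs and with $D(A,B)\le t$ for all $B\in\mathcal F$. Then $\log|\mathcal F|\lesssim1+Mt\ell$.*

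*Proof.* Let $C_1$ be a large universal constant. Under $P_B$, observe two independent samples:

- $N_1=\lceil C_1\ell/\kappa\rceil$ draws from $\mathcal N(0,B)$;
- $N_2=\lceil C_1\ell/\kappa^2\rceil$ draws from $\mathcal N(0,(A+B)^{-1})$.

By (C.1) and (C.2),
$$\mathrm{KL}(P_B\|P_A)=\frac{N_1}2\sum_j\phi(\lambda_j)+\frac{N_2}2\sum_j\phi\Big(\frac2{1+\lambda_j}\Big)\lesssim C_1Mt\ell.$$

Let $\mathcal T_B$ be the event that (A.1) holds for both samples on every nonempty coordinate set $S$ with $|S|\le3k+1$. Here $R$ is computed with the covariances of $P_B$, and $\beta=16\ell\operatorname{cov}_{G_A\cup G_B}(S)\ge|S|^2$. By Lemma A.1 and (C.3),
$$P_B(\mathcal T_B)\ge1-2\sum_{s\ge1}e^{-13s\ell}\ge\frac12.$$
By (F2), it suffices to prove that the events $\mathcal T_B$ are disjoint. Suppose an outcome lies in $\mathcal T_B\cap\mathcal T_{B'}$ with $B\ne B'$. The implicit constants in the next two steps do not depend on $C_1$.

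*Step 1: no set $S\subseteq N_{B'}(i)$ of size $m=\lceil10\kappa^{-2}\rceil$ is independent in $G_B$.*

Suppose $S$ is such a set, so that $B_S$ is diagonal with norm at most $2$. Let $H=B'_S-B_S$, and obtain $W$ by clipping the eigenvalues of $H$ to $[-1,1]$. By Lemma C.1,
$$\tau:=\langle W,H\rangle=\tau(H)\ge1/\kappa.$$
Also $\|W\|\le1$, $\|W\|_F^2\le\tau$ and $\|HW\|_F\le\tau$.

Let $\hat S_1$ be the second-moment matrix of the first sample on $S$. In $\mathcal T_B$, the set $S$ has $\beta/N_1\le16m\kappa/C_1\lesssim\tau/C_1$. Applying (A.1) to $B_S^{1/2}WB_S^{1/2}$ gives
$$|\langle W,\hat S_1-B_S\rangle|\lesssim\tau/\sqrt{C_1}.$$
In $\mathcal T_{B'}$, one neighborhood covers $S$, so the corresponding $R$ has $\|R\|_F\lesssim C_1^{-1/2}$. Moreover,
$$\|(B'_S)^{1/2}W(B'_S)^{1/2}\|_F\le\|B'_SW\|_F\le2\|W\|_F+\|HW\|_F\le3\tau.$$
Hence $|\langle W,\hat S_1-B'_S\rangle|\lesssim\tau/\sqrt{C_1}$. The two bounds give $\tau\lesssim\tau/\sqrt{C_1}$, which is false for large $C_1$. The claim also holds with $B$ and $B'$ exchanged.

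*Step 2: the graphs of $B$ and $B'$ cannot differ.*

Choose $i$ with $N_B(i)\ne N_{B'}(i)$. Consider the independence number of $N_{B'}(i)\setminus N_B(i)$ in $G_A\cup G_B$, and that of $N_B(i)\setminus N_{B'}(i)$ in $G_A\cup G_{B'}$. Let $\alpha$ be the larger. By symmetry, assume it is the first, attained by a set $J$. Step 1 gives $1\le\alpha<m$.

Put $S=\{i\}\cup N_A(i)\cup N_B(i)\cup N_{B'}(i)$. A maximum independent set is dominating, so $S$ has covering number at most $\alpha+1$ in both $G_A\cup G_B$ and $G_A\cup G_{B'}$.

Let $\Omega$ and $\Omega'$ be the inverses of $((A+B)^{-1})_S$ and $((A+B')^{-1})_S$. In the semidefinite order, the second-moment matrix of the second sample on $S$ is within a factor $1\pm\epsilon$ of both $\Omega^{-1}$ and $(\Omega')^{-1}$, where $\epsilon\lesssim\kappa\sqrt{\alpha/C_1}$. Since $\alpha<m$, we have $\epsilon\le1/2$ for large $C_1$. Therefore
$$-4\epsilon\,\Omega\preceq\Omega'-\Omega\preceq4\epsilon\,\Omega.$$

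As a Schur complement, $\Omega\preceq(A+B)_S$. Row $i$ of $\Omega$ equals row $i$ of $(A+B)_S$, because row $i$ of $A+B$ vanishes outside $S$. The same holds for $\Omega'$ and $A+B'$.

Let $\sigma_j=\operatorname{sign}B'_{ij}$ on $J$, and $\sigma_j=0$ elsewhere. Then $\Omega_{ii}\le4$, and $\sigma^\top\Omega\sigma\le4\alpha$ because $J$ is independent. Thus
$$\kappa\alpha\le e_i^\top(\Omega'-\Omega)\sigma\le16\epsilon\sqrt\alpha\lesssim\kappa\alpha/\sqrt{C_1}.$$
This is false for large $C_1$, so the events are disjoint. ∎

**Lemma C.3.** *Let $\Theta^*,\Theta\in\mathcal G$ have different graphs. Put $V=V(\Theta^*,\Theta)$, $A=I+\Theta^*_V$ and $B=I+\Theta_V$. Every $S\subseteq V$ that is independent in $G_{\Theta^*}$ has $|S|\le C_2M\,D(A,B)$, with $C_2$ universal.*

*Proof.* Write $t=D(A,B)$ and $\Delta=B-A$. Take a maximal matching of $G_B$ inside $S$. Let it have $\nu$ edges, and let $J$ be the set of unmatched vertices, so that $|S|=2\nu+|J|$.

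Split $E=A^{-1/2}\Delta A^{-1/2}=E_0+E_1$ spectrally, with $E_1$ carrying the eigenvalues above $1$. By (C.1) and (C.2), $\|E_0\|_F^2\lesssim t$ and $\operatorname{tr}E_1\lesssim t\Lambda/\log\Lambda$.

Let $W$ be the adjacency matrix of the matching, with the signs of $B$. The matrix $\tilde W=A^{1/2}WA^{1/2}$ has the same nonzero eigenvalues as $A_S^{1/2}W_SA_S^{1/2}$. Since $A_S$ is diagonal, $\|\tilde W\|\le2$ and $\|\tilde W\|_F^2\le8\nu$. Hence
$$2\nu\kappa\le\langle W,\Delta\rangle=\langle\tilde W,E\rangle\lesssim\sqrt{\nu t}+t\Lambda/\log\Lambda,$$
which gives $\nu\lesssim Mt$.

The set $J$ is independent in both graphs. The vectors $z_j=(A+B)^{1/2}e_j$ all have norm at most $2$, and those with $j\in J$ are orthogonal. Let $T=(A+B)^{-1/2}\Delta(A+B)^{-1/2}$, so that $\|T\|_F^2\lesssim t$ by (C.1).

By the definition of $V$, each $j\in J$ has some $l\in V$ with
$$\kappa\le|\Delta_{lj}|=|z_l^\top Tz_j|\le2\|Tz_j\|.$$
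Summing the squares gives $\kappa^2|J|\le16\|T\|_F^2\lesssim t$. ∎

**Lemma C.4.** *Let $\Theta^*\in\mathcal G$. Fix a graph $G\ne G_{\Theta^*}$, with disagreement set $V$ of size $v$. Let $t>0$ and $\epsilon=\min\{1/2,\,t/(5v)\}$. The probability that some $\Theta\in\mathcal G$ satisfies*
$$G_\Theta=G,\qquad D(I+\Theta^*_V,I+\Theta_V)\ge t,\qquad Q_V(\Theta)\le Q_V(\Theta^*)$$
*is at most $\exp\{-nt/4+Ckv\log(k\Lambda/\epsilon)\}$, with $C$ universal.*

*Proof.* Put $A=I+\Theta^*_V$ and $B=I+\Theta_V$. The rows of
$$Z=(X\Theta^*_{\cdot V}-\Xi_{\cdot V})A^{-1}$$
are independent with law $\mathcal N(0,A^{-1})$. Let $\bar X$ be $X$ with $X_{\cdot V}$ replaced by $X_{\cdot V}-Z$. Since $\Theta^*\Sigma^*=I$, the jointly Gaussian matrices $Z$ and $\bar X$ are uncorrelated, and hence independent. We condition on $\bar X$.

We have $X\Theta_{\cdot V}-\Xi_{\cdot V}=ZB+h$, where $h=\bar X(\Theta-\Theta^*)_{\cdot V}$. As $\Theta$ ranges over matrices with graph $G$, $h$ lies in a fixed subspace $\mathcal L$ of dimension $q\le(2k+1)v$.

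Round the entries of $B$ to the nearest multiples of $\epsilon/(k+1)$, and add $\epsilon I/2$. The result $\bar B$ satisfies $B\preceq\bar B\preceq B+\epsilon I$ and takes at most $(Ck/\epsilon)^{(k+1)v}$ values. Since $B\succeq I$, we also have $D(A,\bar B)\ge t-v\epsilon/2$.

Expand the square in $Q_V(\Theta)$, and use $B\succeq\bar B-\epsilon A$ and $B^{-1}\succeq\bar B^{-1}$. This shows that $n\{Q_V(\Theta)-Q_V(\Theta^*)\}$ is at least
$$Y_{\bar B}:=-n\log\frac{\det\bar B}{\det A}+\min_{h\in\mathcal L}\|Z\bar B^{1/2}+h\bar B^{-1/2}\|_F^2-(1+\epsilon)\|ZA^{1/2}\|_F^2.$$

Let $g$ be the standard Gaussian vector that lists the entries of $ZA^{1/2}$. Then $\|Z\bar B^{1/2}\|_F^2=g^\top Kg$, where $K$ has the eigenvalues of $A^{-1}\bar B$, each repeated $n$ times. The minimum over $h$ removes a projection of rank $q$. It therefore equals $g^\top K'g$, with $0\preceq K'\preceq K$ and $\operatorname{rank}(K-K')\le q$.

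At most $q$ eigenvalues of $(I+K')^{-1}(I+K)$ differ from $1$, and each is at most $3+\Lambda$. So $\det(I+K')\ge(3+\Lambda)^{-q}\det(I+K)$. By Markov's inequality,
$$\begin{aligned}\mathbb P(Y_{\bar B}\le0)\le\mathbb Ee^{-Y_{\bar B}/4}&=(\det K)^{1/4}\det\Big(\frac{(1-\epsilon)I+K'}2\Big)^{-1/2}\\&\le\exp\Big\{-\frac n2D(A,\bar B)+nv\epsilon+\frac q2\log(3+\Lambda)\Big\}.\end{aligned}$$
The first two terms in the exponent sum to at most $-nt/2+5nv\epsilon/4\le-nt/4$. A union bound over $\bar B$ completes the proof. ∎

### C.3 Proof of Theorem 3

We show that $\Theta^*$ is a winner. To each $\Theta\in\mathcal G$ with a wrong graph, attach $V=V(\Theta^*,\Theta)$ and the level
$$s=\lfloor C_2M\,D(I+\Theta^*_V,I+\Theta_V)\rfloor.$$
Apply Lemma C.3 to a maximal independent subset of $V$. This gives $1\le\operatorname{cov}_{G_{\Theta^*}}(V)\le s$, and so $|V|\le(k+1)s$.

By (C.3), at most $e^{3s\ell}$ sets $V$ occur at level $s$. Given $V$, the graph of $\Theta$ is determined by its restriction to $V$. By Lemma C.2 with $t=(s+1)/(C_2M)$, there are $e^{O(s\ell)}$ such restrictions. Thus $e^{O(s\ell)}$ graphs occur at level $s$.

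Apply Lemma C.4 to each of them, with $t=s/(C_2M)$. Here $1/\epsilon\lesssim kM$, so
$$k|V|\log(k\Lambda/\epsilon)\lesssim sk^2\log(k\Lambda/\kappa)\le s\ell.$$
For a universal $C_3$, it follows that
$$\mathbb P(\Theta^*\text{ is not a winner})\le\sum_{s\ge1}\exp\Big\{C_3s\ell-\frac{ns}{4C_2M}\Big\}.$$
If $n\ge4C_2(C_3+2)M\ell$, the sum is at most $\sum_{s\ge1}e^{-2s\ell}\le\delta$. ∎

### C.4 Proofs of Theorem 4 and Corollary 1

The upper bounds follow from Theorem 3. For the corollary, Gershgorin's theorem lets us take $\Lambda=2+2k\kappa$, and then $M\log p$ has order (1).

The lower bounds use the clique ensemble of Wang et al. (2010). For $\Theta=\frac12(I+uu^\top)$,
$$\mathrm{KL}\big(\mathcal N(0,\Theta^{-1})\,\|\,\mathcal N(0,2I)\big)=\tfrac12\phi\big((1+\|u\|^2)^{-1}\big)\le\min\{\|u\|^4,\log(1+\|u\|^2)\}.\tag{C.4}$$
Take $u=\sqrt{2\kappa}\,\mathbf 1_S$, where $S$ ranges over the sets of size $b\le\sqrt p$. Each model is a clique with edge strength $\kappa$, and $\|\Theta\|=\frac12+b\kappa$. There are at least $p^{b/2}$ such models, so (F2) gives
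$$n\gtrsim\frac{b\log p}{\min\{b^2\kappa^2,\ \log(1+2b\kappa)\}}.$$
For Theorem 4, use $b=2$ and $b=\lfloor\Lambda/(2\kappa)\rfloor$. For Corollary 1, use $b=2$ and $b=k+1$. ∎

### C.5 Proof of Proposition 1

(a) In (C.4), take $u=e_1+2\kappa\mathbf 1_S$, where $1\notin S$ and $|S|=b=\lfloor\Lambda/(4\kappa^2)\rfloor$. Then $\Theta\in\mathcal U(k,\Lambda)$, and vertex $1$ is joined to $S$ by edges of strength $\kappa$. The divergence per sample is at most $\log(2+\Lambda)$, and there are at least $p^{b/2}$ choices of $S$. Apply (F2).

(b) Put $b=2\lfloor\Lambda/4\rfloor$ and $\nu=\lfloor1/(64\kappa^2)\rfloor$. Take $2\nu$ disjoint sets $K\subseteq[p]\setminus\{1,2\}$ of size $b$. On their union, let
$$\Gamma^{-1}=\tfrac12\Big(I+\sum_K\mathbf 1_K\mathbf 1_K^\top\Big).$$
Let $w_1$ equal $2\kappa$ everywhere on this union. Let $w_2$ equal $2\kappa$ on half of the sets and $-2\kappa$ on the others. Then $w_1^\top\Gamma w_2=0$ and $w_1^\top\Gamma w_1=w_2^\top\Gamma w_2\le1/4$.

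Pair up the vertices inside each $K$. Let $u$ equal $\pm(a,-a)$ on each of the $\nu b$ pairs, with independent uniform signs and $a^2=\kappa/(4\nu b)\le\kappa^2$. Then $\Gamma u=2u$, $u^\top\Gamma w_i=0$ and $u^\top\Gamma u=\kappa$. Define
$$\Theta_u=\begin{pmatrix}\frac12I_2+(u^\top\Gamma u)\mathbf 1\mathbf 1^\top&(w_1+u,\ w_2+u)^\top\\(w_1+u,\ w_2+u)&\Gamma^{-1}\end{pmatrix},$$
padded with an identity block. Let $\Theta_0$ be the same matrix with $u=0$.

In every case the marginal precision of $(x_1,x_2)$ is the same matrix $\mu I_2$, with $\mu\ge1/4$. All these matrices lie in $\mathcal G(k,\Lambda,\kappa)$. The edge $\{1,2\}$ is absent from $\Theta_0$ and present in the others.

Let $z$ be the coordinates on the sets $K$, plus $\Gamma(w_1x_1+w_2x_2)$, and let $y=x_1+x_2$. The remaining information is independent of $(y,z)$ and has a fixed law. So Lemma A.2 applies, with $\sigma^2\le8$. Since $u^\top\Gamma u'$ is $\kappa$ times an average of $\nu b$ independent signs,
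$$\chi\le2\exp\{128n^2\kappa^2/(\nu b)\}.$$
If $n\le c\sqrt\Lambda/\kappa^2$ for a small universal $c$, then $\chi\le9/4$. The two error probabilities then sum to at least $2/9$, so one of them exceeds $1/10$. ∎
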